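# Shared control-arm noise lets a light-tailed anchor identify bounded treatment effects without a relevance condition

Claude

*Autonomous unpublished manuscript*

**One-sentence summary:** When arm means have normal errors of known variance and publication depends only on the reported effect, a known light-tailed distribution of control means identifies every bounded distribution of true effects, whether or not the control mean predicts the effect.

**Abstract.** Reference-anchored meta-analysis corrects publication selection by comparing published control-arm means with an external distribution, the anchor. Its theory requires the control mean to be a relevant, complete instrument. We show that the sampling error shared by the control mean and the treatment contrast can replace this requirement. Assume normal errors with known variances, an exactly known anchor, and a publication probability that is an arbitrary function of the reported effect. If true effects are bounded and the anchor has all exponential moments, the joint distribution of effects and control levels is identified, whatever their dependence. The tail condition is sharp: with exponential moments only up to order $\lambda$, the worst-case ambiguity in the mean effect is $e^{-\Theta(\lambda)}$. For a nondegenerate normal anchor, a fixed bound on effects and a publication rate bounded below, the minimax error from $K$ published trials of a common design is $\exp\{-\Theta(\sqrt{\log K})\}$.

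## Introduction

A two-arm trial uses its control mean twice: it reports it, and it subtracts it from the treatment mean. A control arm that does badly by chance therefore makes the treatment look better. This coupling is a well-known source of spurious association between baseline risk and benefit (*1*, *2*).

Dan, Nakano and Hoshino (*3*) use the control mean as a shadow instrument for publication selection. Their identification theorem has three assumptions. Publication ignores the control mean given the reported effect. The distribution of control means before publication is known. The instrument is complete, which in their linear model means a nonzero first-stage slope. They attribute that slope to effect modification by severity, and treat the coupling as an artifact. We ask what the coupling itself identifies.

It makes the third assumption unnecessary when effects are bounded and the anchor is light-tailed. The difficulty is that the relation between true effects and control levels is unknown and can oppose the coupling. It can cancel the first-stage slope exactly, and it can destroy completeness. Identification survives both.

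Earlier results rely on other information. Andrews and Kasy (*4*) identify selection from replications, or from variation in standard errors that is independent of the effects. Cai, Pernoud and Xu (*5*) add p-hacking, under normality and step-function selection. Other results restrict the outcome or selection model to specified families (*6*, *7*). The closest general theory is that of shadow variables. D'Haultfœuille (*8*) identifies the full distribution under completeness. Li, Miao and Tchetgen Tchetgen (*9*) give a weaker condition that is necessary and sufficient for the mean when the outcome distribution is unrestricted. Our theorem uses the two-arm sampling structure and covers cases in which even their condition fails. It needs only one standard error.

# Results

## An anchor and shared noise identify bounded effects

A completed trial has true control level $\mu_0$ and true effect $\delta$. It reports

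$$C=\mu_0+\sigma_0\varepsilon_0,\qquad Y=\delta+\sigma_1\varepsilon_1-\sigma_0\varepsilon_0 .$$

The errors $\varepsilon_0,\varepsilon_1$ are independent standard normals, independent of $(\mu_0,\delta)$. The numbers $\sigma_0,\sigma_1>0$ are known, and units are chosen so that $\sigma_0^2+\sigma_1^2=1$. Write $M=\mu_0/\sigma_0^2$, and let $G$ be the joint distribution of $(M,\delta)$.

Given all these variables, the trial is published with probability $p(Y)$. The function $p$ is any measurable map into $[0,1]$ with publication rate $\Omega=\mathbb E_G\,p(Y)>0$. It may vanish on all nonsignificant results.

A *model* is a pair $(G,p)$. The analyst knows the distribution of $(Y,C)$ among published trials and the distribution of $C$ among completed trials. By deconvolution, the latter is equivalent to the distribution of $M$, which we call the *anchor*. The estimand is $\Delta(G)=\mathbb E_G\,\delta$. It is the target effect $\Delta^*$ of (*3*) when the target population is that of the completed trials.

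**Theorem 1 (identification).** *Suppose that under $G$ the effect $\delta$ is bounded and $\mathbb E e^{tM}<\infty$ for every real $t$. If a model $(\tilde G,\tilde p)$ has the same anchor and the same published distribution as $(G,p)$, then $\tilde G=G$ and $\tilde p/\tilde\Omega=p/\Omega$ almost everywhere.*

The competing model need not have bounded effects, so the bound need not be known. The theorem covers the normal anchor of (*3*) and every bounded anchor. If designs or covariates vary, it applies within each stratum that has a known anchor and a positive publication rate.

The mechanism is as follows. Weighting completed trials by $e^{-tC/\sigma_0^2}$ moves the noise in $Y$ by $t$, while the true effects stay in a fixed interval. Two models with the same anchor must agree after every such weighting. This forces their densities of $Y$ to cross at a steady rate along the line. Two distinct normal mixtures with bounded means cannot cross so often.

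For example, let $M$ be centered normal and $\delta=b\,\mathrm{sign}(M)+V$, with $V$ independent and uniform on $[-1,1]$. Bounded completeness fails for every $b$. At $b=1/\mathbb E|M|$ the first-stage slope among completed trials is zero. At $b=0$ there is no effect modification, and the condition of (*9*) can fail (S6). Theorem 1 identifies all these models.

## The anchor's tails set the remaining ambiguity

Consider pairs of models with $|\delta|\le B$, the same published distribution, and a common anchor satisfying $\mathbb Ee^{\lambda|M|}<\infty$. Let $\mathrm{gap}_B(\lambda)$ be the supremum of $|\Delta(G)-\Delta(\tilde G)|$ over all such pairs.

**Theorem 2 (sharpness).** *For every $B>0$ there are $c_1,c_2>0$ such that, for all large $\lambda$,*

$$e^{-c_2\lambda}\le \mathrm{gap}_B(\lambda)\le e^{-c_1\lambda}.$$

Thus no fixed exponential moment guarantees identification, however small the effects are. Bounded effects and shared noise cannot be dropped either. Identification can fail with normally distributed effects, or when the control level is measured on a separate sample (S6).

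## A normal anchor gives a subpolynomial minimax rate

Fix an anchor, the design $(\sigma_0,\sigma_1)$, a bound $B>0$ and $\omega\in(0,1)$. Let $\mathcal P$ contain all models with this anchor, $|\delta|\le B$ and $\Omega\ge\omega$. For $K$ independent published trials, put

$$r_K=\inf_{\hat\Delta}\ \sup_{\mathcal P}\ \mathbb E\,|\hat\Delta-\Delta(G)|.$$

**Theorem 3 (estimation).** *If the anchor has all exponential moments, then $r_K\to0$. If it is normal with variance $\tau^2>0$, there are $c_1,c_2>0$ such that, for all large $K$,*

$$e^{-c_2\sqrt{\log K}}\le r_K\le e^{-c_1\sqrt{\log K}}.$$

*The estimator in M3 attains both upper bounds. The lower bound still holds if $p$ is known to be smooth and nondecreasing and $\Omega$ is known to equal $\omega$.*

This rate is faster than every negative power of $\log K$ and slower than every negative power of $K$.

## Discussion

The results separate identification from precision. For bounded effects and a light-tailed anchor, a zero first stage does not prevent identification. Conversely, a strong first stage does not ensure a polynomial rate: in the models behind the lower bound of Theorem 3, the published correlation of $Y$ and $C$ tends to a nonzero constant. A registry that reveals the publication rate exactly does not remove that bound. None of this contradicts the first-stage diagnostic within the linear-normal model of (*3*), whose effects are unbounded.

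The analysis has several limits. It takes normal errors, known variances, the exclusion restriction and the whole anchor distribution as exact. Theorem 3 is a worst-case statement for one design, and additional structure may allow faster rates. The constants in the upper and lower bounds do not match. The one in our upper bound is too small to guide sample sizes.

# Materials and Methods

## M1. Independent coordinates

Let $\phi$ be the standard normal density and $\phi_\sigma$ the $N(0,\sigma^2)$ density. We write $\|\cdot\|$ for the total variation norm of a signed measure. The letters $c$ and $A$ denote positive constants that may change from line to line. They depend only on $B$ and, in the proof of Theorem 3, on the other quantities fixed there.

Put

$$X=M+\delta,\qquad S=Y+C/\sigma_0^2,\qquad \sigma=\sigma_1/\sigma_0 .$$

The errors $Y-\delta$ and $S-X=\sigma_1\varepsilon_1+(\sigma_1^2/\sigma_0)\varepsilon_0$ are uncorrelated, with variances $1$ and $\sigma^2$. For equal arms this is Oldham's sum-and-difference transformation (*1*). Before publication, $(Y,S)$ has density

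$$f_G(y,s)=\int\phi(y-\delta)\,\phi_\sigma(s-X)\,dG .$$

After publication it has density $p(y)f_G(y,s)/\Omega$. Define

$$\Lambda(y,w)=\int e^{y\delta-\delta^2/2+wX}\,dG,\qquad \ell(y)=\Lambda(y,0).$$

Then

$$\int e^{ws-\sigma^2w^2/2}f_G(y,s)\,ds=\phi(y)\Lambda(y,w).\tag{M1}$$

In particular, $Y$ has density $\phi\ell$. Tildes mark the same objects for $\tilde G$. For a pair of models we write

$$u=\tilde\ell-\ell,\qquad g=u/\ell,\qquad v=g*\phi .$$

If both have $|\delta|\le B$, then $\Delta(\tilde G)-\Delta(G)=\int y\,\phi(y)u(y)\,dy$. Moreover, for real $y$ and complex $z$,

$$e^{-B|y|-B^2/2}\le\ell(y)\le e^{B|y|},\qquad |u(z)|\le2e^{B|\operatorname{Re}z|},\qquad |u'(y)|\le2Be^{B|y|}.\tag{M2}$$

## M2. Two identities

Since $\phi(y-t)e^{y\delta-\delta^2/2}=e^{t\delta}\phi(y-t-\delta)$,

$$\int\phi(y-t)F(y)\Lambda(y,-t)\,dy=\mathbb E_G\big[e^{-tM}(F*\phi)(t+\delta)\big]\tag{M3}$$

whenever $F\ge0$ or the integrals converge absolutely.

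For a signed measure $H$ on $(M,\delta)$, define $T_\alpha H$ by weighting $H$ by $e^{\alpha\delta}$ and then moving $(M,\delta)$ to $(M-\alpha,\delta+\alpha)$. The move preserves $X$, so

$$f_{T_\alpha H}(y,s)=e^{\alpha y-\alpha^2/2}f_H(y,s).\tag{M4}$$

## M3. The estimator

Subtract a known constant from $C$ so that $\mathbb EM=0$. Define

$$\psi(R)=R^2+\log\mathbb Ee^{3R|M|}.$$

Let $R=R_K$ solve $\psi(R)=c_0\log K$, where the small constant $c_0>0$ is chosen in S3. For a candidate $\tilde G$ with the given anchor and $|\delta|\le B$, put

$$\mathcal E_K(\tilde G;t,w)=\frac1K\sum_{k=1}^Ke^{tY_k}\Big[\tilde\ell(Y_k)\,e^{wS_k-\sigma^2w^2/2}-\tilde\Lambda(Y_k,w)\Big].$$

Choose $\hat G$ to minimize $\sup_{|t|\le2B,\,|w|\le R}|\mathcal E_K|$ to within $1/K$, and report $\hat\Delta=\Delta(\hat G)$. The problem is convex and does not involve $p$. Searching a countable weakly dense set of candidates gives a measurable choice.

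# Supplementary Text

## S1. Counting zeros

The first lemma is a quantitative form of the classical complex-analytic proof of the Müntz–Szász theorem (*10*, chapter 15). The second uses a local form of the variation-diminishing property of the normal kernel (*11*).

**Lemma S1.** *Let $F$ be entire, with $|F(z)|\le e^{B|\operatorname{Re}z|}$, and let $x_1,\dots,x_N$ be distinct real zeros of $F$. For every $\rho>0$,*

$$\log|F(0)|\le B\rho-\frac{\rho}{18}\sum_j\frac1{\rho+|x_j|}.$$

*Proof.* Assume $F(0)\ne0$. In the right half-plane, $F(z)e^{-Bz}$ is bounded by 1, and division by a finite Blaschke product preserves this bound. Hence

$$\log|F(z)|\le B\operatorname{Re}z-\sum_{x_j\ge\rho/2}\log\left|\frac{z+x_j}{z-x_j}\right|,$$

and every summand is nonnegative. If $|z|=\rho$ and $|\arg z|\le\pi/3$, the $j$th summand is at least

$$\frac12\log\Big(1+\frac{2\rho x_j}{(\rho+x_j)^2}\Big)\ge\frac{\rho x_j}{2(\rho+x_j)^2}\ge\frac{\rho}{6(\rho+x_j)}.$$

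This arc is a third of the circle, and the left half-plane is symmetric. So the mean of $\log|F|$ on $|z|=\rho$ is at most

$$B\rho-\frac\rho{18}\sum_{|x_j|\ge\rho/2}\frac1{\rho+|x_j|}.$$

By Jensen's formula, $\log|F(0)|$ lies below this mean by at least $\log2>1/18$ for each zero with $|x_j|<\rho/2$. □

**Lemma S2.** *There are $c,R_0>0$, depending only on $B$, with the following property. Let $G$ and $\tilde G$ have $|\delta|\le B$, and let $R\ge R_0$. Suppose each interval $[t-B,t+B]$ with $0\le t\le R$ contains a point where $|v|\le e^{-5R^2}$. Then*

$$\int(1+|y|)\,\phi(y)\,|u(y)|\,dy\le e^{-cR}.$$

*Proof.* Enlarging $B$, assume $B\ge1$. Put $\rho=Re^{-720B(B+1)}$. The estimates below hold once $R_0$ is large enough. We show that

$$|u(x)|\le2e^{B|x|-\rho/2}\qquad\text{for }|x|\le\rho .\tag{S1}$$

Together with (M2) for $|y|>\rho$, this bounds the integral by $e^{-\rho/4}$. Suppose (S1) fails at some $x$.

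*Step 1: for each $r\in[\rho,R]$, the function $u$ changes sign more than $r/(4B)$ times in $(-5r,5r)$.*

Suppose it changes sign exactly $N\le r/(4B)$ times there. For $0\le j\le N$, choose $y_j\in[3Bj-B,3Bj+B]$ with $|v(y_j)|\le e^{-5r^2}$. These points lie in $[-r,r]$ and are at least 1 apart.

By linear algebra, some real sum

$$P(y)=\sum_{j=0}^Nb_je^{y_jy},\qquad \max_j|b_j|=1,$$

vanishes at the $N$ sign changes. By Rolle's theorem, such a sum has at most $N$ real zeros counted with multiplicity. So $P$ changes sign exactly at those points, and $gP$ has one sign on $(-5r,5r)$. Also,

$$\int_{\mathbb R} gP\phi=\sum_jb_je^{y_j^2/2}v(y_j).$$

Since $|g(y)|\le Ae^{2B|y|}$, it follows that

$$\int_{-5r}^{5r}|gP|\phi\le(N+1)\Big(e^{-9r^2/2}+A\int_{|y|>5r}e^{(r+2B)|y|}\phi(y)\,dy\Big)\le e^{-4r^2}.\tag{S2}$$

For a lower bound, put $\eta=e^{-r}$ and $I=[x,x+(N+1)\eta]$. The failure of (S1) and the derivative bound in (M2) give $|u|\ge e^{B|x|-\rho/2}$ on $I$. Hence, on $I$,

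$$|g|\phi\ge e^{-r/2-B}\phi(r+1)\ge e^{-r^2}.$$

Choose $j$ with $|b_j|=1$, and let $\mathsf S$ be translation by $\eta$. The operator $\prod_{i\ne j}(\mathsf S-e^{\eta y_i})$ sends $P$ to

$$b_je^{y_jy}\prod_{i\ne j}(e^{\eta y_j}-e^{\eta y_i}).$$

On $[x,x+\eta]$ this has modulus at least $e^{-r(r+1)}(\eta/2)^N$. The operator combines translations by $0,\eta,\dots,N\eta$, with absolute coefficients summing to at most $3^N$. As $N\le r/4$,

$$\int_I|P|\ge\eta\,(\eta/6)^Ne^{-r(r+1)}\ge e^{-2r^2}.$$

So $\int_I|gP|\phi\ge e^{-3r^2}$, contradicting (S2).

*Step 2: these zeros force (S1).*

Let $x_j$ be the distinct zeros of $u$ in $(-5R,5R)$. By Step 1, more than $t/(20B)$ of them lie in $(-t,t)$ when $5\rho\le t\le5R$. Therefore

$$\sum_j\frac1{\rho+|x_j-x|}\ge\sum_j\frac1{2\rho+|x_j|}\ge\int_{5\rho}^{5R}\frac{t/(20B)}{(2\rho+t)^2}\,dt\ge\frac{\log(R/\rho)}{40B}=18(B+1).$$

Apply Lemma S1 to $F(z)=\tfrac12e^{-B|x|}u(x+z)$. It gives $|u(x)|\le2e^{B|x|-\rho}$, contrary to the choice of $x$. □

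## S2. Proofs of Theorem 1 and the upper bound in Theorem 2

As in (*3*, *8*), we first cancel the selection function. Equal published distributions have equal conditional distributions of $S$ given $Y$. Thus $\ell f_{\tilde G}=\tilde\ell f_G$ almost everywhere on $\{p>0\}\times\mathbb R$. This set has positive measure and both sides are real-analytic, so the equality holds everywhere.

Put $h=\tilde\ell/\ell$. Then $f_{\tilde G}=hf_G$, and (M1) gives $\tilde\Lambda=h\Lambda$. Apply (M3) to $G$ with $F=h$, and to $\tilde G$ with $F=1$. The anchors agree, so

$$\mathbb E_G\big[e^{-tM}(h*\phi)(t+\delta)\big]=\mathbb E_G\,e^{-tM}.\tag{S3}$$

**Theorem 1.** Let $|\delta|\le B$ under $G$. We first show that the same bound holds under $\tilde G$. If $\tilde G(\delta>b)>0$ for some $b>B$, then $h(y)$ is at least a positive multiple of $e^{(b-B)y}$ for $y\ge0$. So $(h*\phi)(y)\to\infty$ as $y\to\infty$, which contradicts (S3) for large $t$. Letting $t\to-\infty$ excludes mass below $-B$ in the same way.

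Now $v=h*\phi-1$ is finite and continuous. By (S3), a weighted average of $v$ over $[t-B,t+B]$ is zero. So $v$ vanishes somewhere in each such interval. Lemma S2 applies for every large $R$ and gives $u=0$.

Hence $h=1$ and $f_{\tilde G}=f_G$. Normal convolution is injective, so $\tilde G=G$. Equality of the published densities then gives $\tilde p/\tilde\Omega=p/\Omega$. □

**Theorem 2, upper bound.** Both sides of (S3) are finite for $|t|\le\lambda$. So $v$ has a zero in $[t-B,t+B]$ for these $t$. Apply Lemma S2 with $R=\lambda$. □

## S3. Proof of the upper bounds in Theorem 3

Write $L=\log K$ and $\psi=\psi(R)$. We take $c_0\le1/4$ and $K$ large, so that $1\le R\le\sqrt L/2$. The constants $A$ do not depend on $c_0$, and all estimates are uniform over $\mathcal P$.

**Sampling error.** Let

$$\hat\Psi(t,w)=\frac1K\sum_ke^{tY_k+wS_k-\sigma^2w^2/2},\qquad \epsilon_K=\sup_{|t|\le3B,\,|w|\le R}|\hat\Psi-\mathbb E\hat\Psi|.$$

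On this rectangle, the fundamental theorem of calculus gives

$$\sup|F|\le A\iint\big(|F|+|F_t|+|F_w|+|F_{tw}|\big).$$

The published density is at most $f_G/\omega$. So each summand of $\hat\Psi$, and each of these derivatives of it, has second moment at most $e^{A\psi}$. It follows that $\mathbb E\epsilon_K\le e^{A\psi}K^{-1/2}$. By Markov's inequality, $\epsilon_K\le e^{A\psi}K^{-3/8}$ with probability at least $1-K^{-1/8}$. We work on this event.

For every candidate,

$$\mathcal E_K(\tilde G;t,w)=\int e^{-\delta^2/2}\big[\hat\Psi(t+\delta,w)-e^{wX}\hat\Psi(t+\delta,0)\big]\,d\tilde G .$$

It is therefore within $e^{A\psi}\epsilon_K$ of its expectation, uniformly in $\tilde G$, $t$ and $w$. By (M1), that expectation is

$$\mathcal E(\tilde G;t,w)=\frac1\Omega\int e^{ty}p(y)\phi(y)W(y,w)\,dy,\qquad W=\tilde\ell\Lambda-\ell\tilde\Lambda .$$

It vanishes at $\tilde G=G$. By the choice of $\hat G$, we obtain $\sup_{t,w}|\mathcal E(\hat G;t,w)|\le e^{A\psi}K^{-3/8}$.

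From now on take $\tilde G=\hat G$, and fix $|w|\le R$. We have $W(y,w)=\int e^{ty}\,d\gamma(t)$ for a signed measure $\gamma$ on $[-2B,2B]$ with $\|\gamma\|\le e^{A\psi}$. Integrating $\mathcal E$ against $\gamma$ gives

$$\int p(y)\phi(y)W(y,w)^2\,dy\le e^{A\psi}K^{-3/8}.\tag{S4}$$

**Extrapolation.** Choose $b$, depending only on $B$ and $\omega$, with $\Pr_G(|Y|>b)\le\omega/4$. Since $\Omega\ge\omega$, we have $\Pr_G\{p(Y)\ge\omega/2\}\ge\omega/2$. The density of $Y$ is at most 1, so $\{|y|\le b:p(y)\ge\omega/2\}$ has Lebesgue measure at least $\omega/4$. By (S4), it has a subset $E$ of measure at least $\omega/8$ on which $|W|\le e^{A\psi}K^{-1/8}$.

Put $n=\lfloor L/(8\log L)\rfloor$, so that

$$n!=K^{1/8+o(1)},\qquad A^n=K^{o(1)},\qquad L^{n/2}=K^{1/16+o(1)}.$$

Let $q$ be the Taylor polynomial of $W(\cdot,w)$ at zero of degree $n-1$. Then

$$|W(y,w)-q(y)|\le e^{A\psi}(2B|y|)^ne^{2B|y|}/n!\,.$$

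In particular, $|q|\le e^{A\psi}K^{-1/8+o(1)}$ on $E$.

The Remez inequality (*12*) states that $\sup_I|q|\le(4|I|/|E|)^n\sup_E|q|$ for a real polynomial of degree at most $n$ and a subset $E$ of positive measure in an interval $I$. Take $I=[-\sqrt L,\sqrt L]$. With the remainder bound, this gives

$$|W(y,w)|\le e^{A\psi}K^{-1/16+o(1)}\qquad\text{for }|y|\le\sqrt L .\tag{S5}$$

**Use of the anchor.** We have $g\Lambda=W/\ell+\tilde\Lambda-\Lambda$. The anchors agree, so (M3) gives, for $|t|\le R$,

$$\mathbb E_G\big[e^{-tM}v(t+\delta)\big]=\int\phi(y-t)\frac{W(y,-t)}{\ell(y)}\,dy .$$

For $|y|\le\sqrt L$, use (S5) and $1/\ell\le K^{o(1)}$. For $|y|>\sqrt L$, use $|W|/\ell\le e^{A\psi+3B|y|}$ and $\phi(y-t)\le e^{-y^2/8}$. The integral therefore has modulus at most $e^{A\psi}K^{-1/16+o(1)}$. This is below $e^{-5R^2}$ for large $K$ if $c_0<1/\{16(A+5)\}$.

Since $\mathbb Ee^{-tM}\ge1$, each interval $[t-B,t+B]$ contains a point where $|v|\le e^{-5R^2}$. Lemma S2 gives $|\hat\Delta-\Delta|\le e^{-cR}$ on our event. Hence

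$$\sup_{\mathcal P}\mathbb E|\hat\Delta-\Delta|\le e^{-cR_K}+2BK^{-1/8}.$$

Finally, $R_K\to\infty$ for every anchor with all exponential moments, and $R_K\asymp\sqrt{\log K}$ for a normal anchor. □

## S4. A construction for both lower bounds

A sine wave averages to zero over three equally spaced phases. We approximate one by real exponentials, which (M4) turns into changes of model. Throughout, $R$ is large and

$$d=B/2,\qquad d_j=jd\quad(j=-1,0,1),\qquad \xi=\frac{2\pi}{3d}.$$

**Lemma S3.** *There is a finitely supported signed measure $\nu$ on $[-d,0]$, with $\|\nu\|\le e^{AR}$, such that $Q(z)=\int e^{\alpha z}d\nu(\alpha)$ satisfies*

$$|Q(z)-\sin\xi z|\le e^{-(3\xi+1)R}\qquad\text{for complex }|z|\le3R .$$

*Proof.* Put $n=\lceil A_0R\rceil$, $\beta=\xi n/d$ and $\zeta=e^{-dz/n}-1$. Choose the constant $A_0\ge3\xi+3d+1$ so large that $|\zeta|\le2^{-\xi/d-3}$ on the disc. The binomial series for $(1+\zeta)^{\mp i\beta}=e^{\pm i\xi z}$ gives

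$$\sin\xi z=\sum_{l\ge0}\operatorname{Im}\binom{-i\beta}{l}\,\zeta^l .$$

The $l$th coefficient has modulus at most $\beta(\beta+1)\cdots(\beta+l-1)/l!\le2^{\beta+l}$. Let $Q$ be the sum over $l\le n$. The remainder is at most $2^\beta(2|\zeta|)^n\le4^{-n}$. Expanding the powers of $\zeta$ gives exponents in $[-d,0]$, with absolute coefficients summing to at most $\sum_{l\le n}2^{\beta+2l}\le e^{AR}$. □

**Exact cancellation.** Put $Q_j(z)=Q(z+d_j)$ and

$$P_j=\sum_iQ_i^2-Q_j\sum_iQ_i .$$

Then $\sum_jP_jQ_j=0$ identically. The three functions $\sin\xi(z+d_j)$ sum to zero, and their squares sum to $3/2$. Their moduli are at most $e^{2\xi R}$ for $|z|\le2R$. So Lemma S3 gives $P_j=3/2+O(e^{-R})$ on that disc.

Write $\nu=\nu_+-\nu_-$ for the Jordan decomposition. Choose $a=e^{-A_1R}$, with $A_1$ so large that $a\|\nu\|e^{3dR}\le e^{-R}$. Put $U_\pm(z)=1+a\int e^{\alpha z}d\nu_\pm(\alpha)$. Since $U_+-U_-=aQ$, the function

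$$D(z)=\sum_jP_j(z)\,U_\pm(z+d_j)$$

is the same for both signs. It equals $9/2+O(e^{-R})$ for $|z|\le2R$. On the whole plane, $|P_j(z)|$ and $|D(z)|$ are at most $e^{AR+A|z|}$.

**Two signed models.** Let $k$ be a real integrable function with $\int k=1/D(0)$. Write $\hat k(t)=\int e^{-tx}k(x)\,dx$ for imaginary $t$. Expand $P_j(z)=\sum_\alpha b_{j\alpha}e^{\alpha z}$ and put

$$k_j(x)=\sum_\alpha b_{j\alpha}\,k(x+\alpha),\qquad\text{so that}\quad \hat k_j=\hat kP_j .$$

Let $H$ be the signed measure with density $k_j$ in $M$ on each line $\delta=d_j$. Define

$$\Gamma_\pm=H+a\int T_\alpha H\,d\nu_\pm(\alpha),\qquad h_\pm(y)=1+a\int e^{\alpha y-\alpha^2/2}\,d\nu_\pm(\alpha).$$

Both measures are supported on $|\delta|\le B$. They have three further properties.

1. Their $M$-marginals both have transform $\sum_j\hat k_j(t)U_\pm(t+d_j)=\hat k(t)D(t)$. So the marginals agree and have total mass 1.
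2. By (M4), $f_{\Gamma_\pm}/h_\pm=f_H$. The functions $1/h_\pm$ are smooth and nondecreasing, with values in $(0,1]$.
3. Their mean effects differ by

$$\int\delta\,d(\Gamma_+-\Gamma_-)=a\sum_j\frac{P_j(0)}{D(0)}\big[d_jQ(d_j)+Q'(d_j)\big]=a\Big(\frac d{\sqrt3}+o(1)\Big).\tag{S6}$$

For the last equality, $P_j(0)/D(0)\to1/3$ as $R\to\infty$. Lemma S3 and Cauchy's estimate give $Q(d_j)\to\sin(2\pi j/3)$ and $Q'(d_j)\to\xi\cos(2\pi j/3)$.

It remains to choose $k$ so that $\Gamma_\pm$ are probability measures, or nearly so.

## S5. Proofs of the lower bounds in Theorems 2 and 3

**Theorem 2.** Take $R=\lambda$ and $k(x)\propto\exp(-2\lambda\sqrt{x^2+b^2})$. The derivative $t(x)=(\log k)'(x)$ lies in $(-2R,2R)$, and $|(\log k)''|\le2\lambda/b$. Hence, as $b\to\infty$ with $\lambda$ fixed,

$$k_j(x)/k(x)-P_j(t(x))\longrightarrow0\qquad\text{uniformly in }x .$$

For large $b$ every $k_j$ is therefore positive. So $\Gamma_\pm$ are probability measures with a common anchor, and this anchor satisfies $\mathbb Ee^{\lambda|M|}<\infty$. The selection functions $1/h_\pm$ give them the same published distribution. By (S6), $\mathrm{gap}_B(\lambda)\ge(d/2)e^{-A_1\lambda}$. □

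**Theorem 3.** Center the anchor, so that it is $N(0,\tau^2)$. For a real linear combination $F$ of functions $z^le^{\alpha z}$, define

$$\mathcal M[F](x)=\phi_\tau(x)\,\mathbb E\,F\!\left(-x/\tau^2+iZ_0/\tau\right),\qquad Z_0\sim N(0,1).$$

This function is real and has transform $e^{\tau^2t^2/2}F(t)$. Indeed, $\mathcal M[e^{\alpha z}](x)=\phi_\tau(x+\alpha)$, and the general case follows by differentiating in $\alpha$.

Let $Z$ have independent $N(0,\tau^{-2})$ real and imaginary parts, so that $\Pr(|Z|>r)=e^{-\tau^2r^2/2}$. Writing a superscript minus for the negative part, Jensen's inequality gives

$$\int|\mathcal M[F]|\le\mathbb E|F(Z)|,\qquad \int\mathcal M[F]^-\le\mathbb E\,\{\operatorname{Re}F(Z)\}^- .\tag{S7}$$

Let $J$ be the Taylor polynomial of $1/D$ at zero of degree $N=\lfloor\tau^2R^2/4\rfloor$. Since $|1/D|\le1$ for $|z|\le2R$, its $l$th coefficient has modulus at most $(2R)^{-l}$. Hence

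$$|J-1/D|\le2^{-N}\quad(|z|\le R),\qquad |J|\le2(|z|/R)^N\le2e^{\tau^2|z|^2/4}\quad(|z|>R).$$

Take $k=\mathcal M[J]$. Then $k_j=\mathcal M[JP_j]$, and the common $M$-marginal of $\Gamma_\pm$ is $\mathcal M[JD]$.

For $|z|\le R$ we have $\operatorname{Re}(JP_j)>0$ and $|JD-1|\le5\cdot2^{-N}$. For $F=JP_j$ or $F=JD-1$, the region $|Z|>R$ contributes to (S7) at most

$$\mathbb E\big[e^{AR+A|Z|+\tau^2|Z|^2/4};\,|Z|>R\big]\le e^{-cR^2}.$$

So the negative parts of $H$ and $\Gamma_\pm$ have mass at most $e^{-cR^2}$, and $\int|\mathcal M[JD]-\phi_\tau|\le e^{-cR^2}$.

Define $G_\pm$ by drawing $M$ from $N(0,\tau^2)$, and then drawing $\delta$ from its conditional distribution under the positive part of $\Gamma_\pm$. Take $\delta=0$ where that distribution is undefined. These probability measures have exactly the required anchor, and

$$\|G_\pm-\Gamma_\pm\|\le\epsilon:=Ae^{-cR^2}.$$

Since $\epsilon=o(a)$, (S6) gives $\Delta(G_+)-\Delta(G_-)\ge ad/2$.

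By property 2,

$$\Omega_\pm:=\mathbb E_{G_\pm}[1/h_\pm(Y)]=H(\mathbb R^2)+O(\epsilon)=1+o(1).$$

So $p_\pm=\omega/(\Omega_\pm h_\pm)$ are smooth nondecreasing functions into $[0,1]$, each with publication rate exactly $\omega$. Both published densities are within $O(\epsilon)$ of $f_H/H(\mathbb R^2)$ in $L^1$.

Take $R=A_2\sqrt{\log K}$ with $A_2$ large. The laws of $K$ published trials under the two models are then within total variation distance $1/2$. Le Cam's two-point bound says that the larger of the two risks is at least half the parameter gap times one minus this distance. Thus

$$r_K\ge ad/8\ge e^{-c_2\sqrt{\log K}}.\qquad\square$$

**The first stage in these models.** By (S7), $k_j\to\phi_\tau/3$ in $L^1$. Also $a\|\nu\|\to0$, so $h_\pm\to1$ pointwise. The published distributions therefore converge to the unselected one in which $\delta$ is uniform on $\{d_j\}$ and independent of $M$. Fourth moments are uniformly bounded, so the published variances converge and the covariance of $Y$ and $C$ tends to $-\sigma_0^2$.

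## S6. The examples

**No completeness and no first stage.** Let $\delta=b\,\mathrm{sign}(M)+V$ as in the main text. Since $\mathbb Ee^{i\pi V}=0$, we have $\mathbb E[\sin\pi Y\mid C]=0$. So bounded completeness fails. The covariance $\operatorname{Cov}(Y,C)=\sigma_0^2(b\,\mathbb E|M|-1)$ vanishes at $b=1/\mathbb E|M|$.

Theorem 1 of (*9*) requires $Y$ to be orthogonal, among selected units, to every square-integrable function of $Y$ with zero conditional mean given $C$. Take $b=0$ and $p\equiv1/2$. The characteristic function of $Y$ has a simple zero at $\pi$, so $\mathbb E[Y\sin\pi Y]\ne0$ and the requirement fails.

**Unbounded effects.** Let $M\sim N(0,\tau^2)$ and $\delta=M/\tau^2$. Let $\tilde G$ be $T_\alpha G$, normalized. The weighting moves the mean of $M$ to $\alpha$, and the shift moves it back. So the anchor is unchanged, while the mean effect becomes $\alpha(1+\tau^{-2})$.

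By (M4), $f_{\tilde G}=hf_G$ with $h(y)\propto e^{\alpha y}$. The selection functions $p=h/(1+h)$ and $\tilde p=1/(1+h)$ give the same published distribution.

**No shared noise.** Suppose the recorded control mean comes from a sample independent of both arms, and $\delta$ is independent of $\mu_0$. Then the recorded mean is independent of $Y$. Take any two effect distributions, and let $f_1,f_2$ be their densities of $Y$. The selection functions $f_2/(f_1+f_2)$ and $f_1/(f_1+f_2)$ make their published distributions equal, for any common anchor.
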